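\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\Csum}{C_\Sigma}
\newcommand{\Crep}{C_\Sigma^{\mathrm{rep}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Unbounded Per-User Capacity in Random Phase-Fading Interference
Networks with a Vanishing Fraction of Feedback Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dense $n$-user Gaussian interference network with fast phase fading,
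full channel knowledge at every node, and gains bounded above and below. Without
feedback its per-user capacity tends to a constant. We ask how many users need
output feedback to change this. If $n^{\kappa+o(1)}$ users have it, with
$\kappa>\frac12$, we show that the per-user capacity lies between
$(\kappa-\frac12)\log n$ and $\frac\kappa2\log n$, up to $o(\log n)$. In
particular, $n/\log n$ feedback links give the same leading term,
$\frac12\log n$, as $n$ links do.

If the users with feedback act only as linear repeaters of limited gain, while
the others use arbitrary codes, then the lower bound is sharp, and $o(\sqrt n)$
feedback links leave the no-feedback limit unchanged. The coding scheme rests on
a coupling of two Gaussian matrices whose difference is a large multiple of the
identity plus a matrix of low rank.
\end{abstract}

\section{Introduction}

The sum-capacity $\Csum$ of a large phase-fading interference network without
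feedback is known to first order. Following Jafar \cite{jafar} and their own
earlier work \cite{johnson}, Aldridge, Johnson and Piechocki proved:

\begin{theorem}[\cite{ajp}, Theorem 3]\label{thm:ajp}
In a spatially separated IID network with power law attenuation, $\Csum/n$
converges in probability to $\frac12\EE\log(1+2\SNR)$.
\end{theorem}

The limit is enforced by `bottleneck links', each of which constrains two users.
Almost every user lies on many such links, so one might expect that improving the
equipment of a vanishing fraction of the users cannot matter.

In this paper we test that expectation. We let $k$ of the $n$ transmitters see
the past outputs of their own receivers, write $\Csum(k)$ for the resulting
sum-capacity, and ask how large $k$ must be for the limit to change. It turns out
that slightly more than $\sqrt n$ feedback links make it infinite. (Terms in
italics are defined in Section II.)

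\begin{theorem}\label{thm:main}
Consider a \emph{bounded IID network} in which $k=n^{\kappa+o(1)}$ users have
feedback, where $1\le k\le n$. Then, uniformly over node positions,
\[
 \big(\kappa-\tfrac12-o(1)\big)\log n\le\frac{\Csum(k)}{n}
 \le\tfrac12\log k+O(1).
\]
Hence $\Csum(k)=\Theta(n\log n)$ if $\kappa>\frac12$, and
$\Csum(k)\sim\frac12n\log n$ if $\kappa=1$.
\end{theorem}

The $k$ receivers concerned hear only $O(k\log n)$ bits per time slot between
them, yet their feedback adds order $n\log n$ to the sum-capacity. In our scheme
these $k$ users merely filter and retransmit what they hear. For schemes of that
kind we find the exact growth rate, and show that the exponent $\frac12$ is the
threshold.

\begin{theorem}\label{thm:rep}
Consider a bounded IID network with $k=o(n)$, and let $\Crep(k)$ be the
sum-capacity over \emph{repeater schemes}.
\begin{enumerate}
\item[(i)] If $k=o(\sqrt n)$, then $\Crep(k)/n$ converges in probability to
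$\frac12\EE\log(1+2\SNR)$.
\item[(ii)] If $k=n^{\kappa+o(1)}$ with $\frac12\le\kappa\le1$, then
$\Crep(k)/(n\log n)\to\kappa-\frac12$.
\end{enumerate}
\end{theorem}

The direct part extends the ergodic interference alignment of Nazer, Gastpar,
Jafar and Vishwanath \cite{nazer}, which pairs channel matrices with a diagonal
difference. That diagonal is necessarily of the size of a single channel gain. We
pair matrices whose difference is diagonal only up to a low-rank correction,
which the users with feedback supply. The diagonal can then be polynomially large
in $n$.

The converse part replaces Jafar's bottleneck links by bottlenecks between groups
of users. The bound for two groups is a vector form of the two-user feedback
bound of Suh and Tse \cite{suh}.

Earlier work on feedback mostly fixes the number of users. Cadambe and Jafar
\cite{cj} showed that feedback and relays add no degrees of freedom to a fully
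connected fading network. Mohajer, Tandon and Poor \cite{mohajer} approximated
the capacity of a symmetric non-fading network with feedback to every user, but
to within a gap that grows with $n$. Cancellation of interference by relays has
been studied in layered networks
\cite{morgenshtern,jcj,jwg,shomorony}, where serving all users at full rate takes
at least as many relays as users. For dense networks in which every node may
relay, \cite{olt} and \cite{niesen} place the per-user capacity between a
constant and $O(\log n)$. We know of no earlier result in which $o(n)$ relays or
feedback links give an unbounded per-user gain at fixed $\SNR$.

Section II sets out the model. Section III proves the lower bounds of Theorems
\ref{thm:main} and \ref{thm:rep}, and contains the main new ideas. Section IV
proves the upper bounds. Section V says what remains open.

\section{Model}

\subsection{Node position model}

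As in \cite{ajp}, transmitter positions $\mathbf T_i\sim\PP_T$ and receiver
positions $\mathbf R_i\sim\PP_R$ are drawn independently in $\mathbb R^d$, and
power decays with distance according to a function $a$. The amplitude gain from
transmitter $i$ to receiver $j$ is
$g_{ji}=a(\|\mathbf T_i-\mathbf R_j\|)^{1/2}$, and $\SNR_i=g_{ii}^2$.

\begin{definition}
This is a \emph{bounded IID network} if $\PP_T$ and $\PP_R$ have compact
supports, and $a$ is continuous and positive on the set of distances between the
two supports.
\end{definition}

There are then constants with $0<g_-\le g_{ji}\le g_+$. An example is the uniform
network on the unit square with $a(\rho)=\min\{1,\rho^{-\alpha}\}$. We return to
unbounded gains in Section V.

\subsection{Transmission model}

In time slot $t$ the vector of outputs is
\[
 Y[t]=H[t]X[t]+Z[t],\qquad H_{ji}[t]=g_{ji}e^{\ii\Theta_{ji}[t]}.
\]
The phases are IID uniform, and the noises are IID standard complex Gaussian.
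Every node knows the gains and the current and past phases. Over a block of $T$
slots each transmitter obeys $\sum_t\EE|X_i[t]|^2\le T$.

The users in $\cK=\{1,\dots,k\}$ are \emph{helpers}. For $i\in\cK$, the input
$X_i[t]$ may depend on $Y_i[1],\dots,Y_i[t-1]$ as well as on the message $W_i$
and the phases. The other $m=n-k$ users are \emph{sources} and form the set
$\cJ$. They have no feedback.

\begin{definition}
In a \emph{repeater scheme} the helpers have no messages, and each sends a linear
function of its past outputs, with coefficients that may depend on the phases.
Each helper must meet its power constraint both for the codes in use and when the
sources send independent white signals of unit power. The sources' codes and the
decoders are arbitrary.
\end{definition}

Logarithms are natural, and $E_i=\frac12\log(1+2\SNR_i)$. For matrices,
$\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A quantity
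is \emph{negligible} if it is $O(n^{-c})$ for every $c$. We put
$D=\lceil\sqrt{\log n}\,\rceil$.

A \emph{Ginibre matrix} has IID standard complex Gaussian entries. Except with
probability exponentially small in $m$, the singular values of an $m\times\ell$
Ginibre matrix are at most $3\sqrt m$ if $\ell\le m$, and at least $\sqrt m/2$ if
$\ell\le m/16$ \cite{ht}. A \emph{Haar isometry} consists of the first $\ell$
columns of a Haar-distributed $m\times m$ unitary matrix.

\section{Proof: direct part}

By \cite{nazer}, the sources can simultaneously achieve the rates $E_i$ while the
helpers are silent. With the law of large numbers this gives the lower bound in
Theorem \ref{thm:rep}(i).

For the other lower bounds we first construct the pairing of matrices, for
Gaussian fading (Lemma \ref{lem:couple}). Second, we show that phase fading can
imitate Gaussian fading at small cost (Lemmas \ref{lem:loop} and
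\ref{lem:avail}). Last, we arrange for the helpers to cancel the low-rank term.

\subsection{Pairing Gaussian matrices}

\begin{lemma}\label{lem:couple}
Let $\ell\le m$ and $\log m\le\gamma\le\sqrt m/2$. One can define together two
$m\times m$ Ginibre matrices $G,G'$, an $m\times\ell$ Haar isometry $V$ and a
diagonal matrix $\Delta$ so that
\begin{equation}\label{eq:pair}
 G'-G=\gamma I+V\Delta V^*,\qquad\|\Delta\|\le7\sqrt m,
\end{equation}
with probability at least $1-4\gamma\sqrt m/\ell-O(1/m)$.
\end{lemma}

The idea is that the eigenvalues of $G$ fill a disc evenly, so translating them
changes their law only near the edge.

\begin{IEEEproof}
Put $\phi_l(z)=z^le^{-|z|^2/2}/\sqrt{\pi l!}$. We use three known facts.

(a) The eigenvalues of an $m\times m$ Ginibre matrix form a determinantal process
$\Xi$ with kernel $\sum_{l=0}^{m-1}\phi_l(z)\overline{\phi_l(w)}$. The process
$\Xi_\infty$, for which the sum runs over all $l\ge0$, is translation invariant
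with intensity $1/\pi$ \cite{hkpvbook}.

(b) A determinantal process with a trace-class Hermitian kernel can be sampled by
keeping each eigenfunction independently, with probability equal to its
eigenvalue, and using the projection onto those kept as the kernel
\cite[Theorem 7]{hkpv}.

(c) Let $\lambda_1,\dots,\lambda_m$ list $\Xi$ in uniformly random order.
Independently, let $U$ be Haar unitary and let $B$ be strictly upper triangular
with IID standard complex Gaussian entries. Then $U(\diag(\lambda_l)+B)U^*$ is
Ginibre \cite[Chapter 6]{hkpvbook}.

Let $\Omega$ be the disc $|z|\le\sqrt m-\gamma$, and let $\Pi$ be Poisson with
mean $(\sqrt m-\gamma)^2$. The $\phi_l$ are orthogonal on $\Omega$, with squared
norms $\PP(\Pi>l)$. By (b) and the Chernoff bound, the total variation distance
between $\Xi\cap\Omega$ and $\Xi_\infty\cap\Omega$ is at most
\[
 \epsilon:=\sum_{l\ge m}\PP(\Pi>l)\le m\,\PP(\Pi\ge m)\le me^{-\gamma^2},
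\]
which is $O(1/m)$. By translation invariance we can therefore couple $\Xi_\infty$
with two copies $\Xi,\Xi'$ of the finite process so that, with probability at
least $1-2\epsilon$,
\[
 \Xi\cap\Omega=\Xi_\infty\cap\Omega,\qquad
 \Xi'\cap\Omega=(\Xi_\infty+\gamma)\cap\Omega .
\]
On this event, $\lambda+\gamma\in\Xi'$ for every $\lambda\in\Xi$ with
$|\lambda|\le\sqrt m-2\gamma$. For large $m$, the expected number of points of
$\Xi$ outside that smaller disc is at most
$m-(\sqrt m-2\gamma)^2+\epsilon\le4\gamma\sqrt m$. By Markov's inequality it
exceeds $\ell$ with probability at most $4\gamma\sqrt m/\ell$.

Choose a bijection $f:\Xi\to\Xi'$ with $f(\lambda)=\lambda+\gamma$ whenever
$\lambda+\gamma\in\Xi'$. Then order $\Xi$ uniformly at random, so that the
induced order on $\Xi'$ is also uniform. By (c), both
\begin{align*}
 G&=U(\diag(\lambda_l)+B)U^*,\\
 G'&=U(\diag(f(\lambda_l))+B)U^*
\end{align*}
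are Ginibre. Looking only at the eigenvalues, select $\ell$ indices that include,
if possible, all $l$ with $f(\lambda_l)\ne\lambda_l+\gamma$. Let $V$ consist of
those columns of $U$, and let $\Delta$ have the corresponding entries
$f(\lambda_l)-\lambda_l-\gamma$. Since
$\|\Delta\|\le\|G\|+\|G'\|+\gamma$, the lemma follows.
\end{IEEEproof}

\subsection{Changing the fading law}

Let $\nu$ be a law on $n\times n$ matrices. A \emph{request} for $\nu$ is a fixed
sequence $G_1,G_2,\dots$ whose empirical distribution converges weakly to $\nu$.

\begin{definition}
The law $\nu$ is \emph{available} if, for each request and all large $S$, there
is a set $\mathcal S$ containing all but a negligible fraction of
$\{1,\dots,S\}$, and a procedure with the following properties.
\begin{itemize}
\item It uses $(1+o(1))S$ slots and no feedback.
\item Transmitter $i$ sends the image of any given inputs
$(x_{l,i})_{l\in\mathcal S}$ under a linear map of norm at most $1$. Each
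receiver applies a linear map of norm at most $n^{o(1)}$ to its outputs. These
maps may depend causally on the phases.
\item On an event of the phases whose probability tends to $1$ as $S\to\infty$,
the receivers obtain
\begin{equation}\label{eq:virtual}
 y_l=G_lx_l+e_l+\zeta_l,\qquad l\in\mathcal S,
\end{equation}
where $\zeta$ is the processed noise and $\|e\|\le n^{-8+o(1)}\|x\|$.
\end{itemize}
Here $o(1)$ and `negligible' refer to $n\to\infty$, uniformly in the request and
the node positions.
\end{definition}

The physical law, that of $H[t]$, is available by the matching argument of
\cite{nazer}. Take finitely many disjoint cells in matrix space, each of diameter
at most $n^{-8}$, positive probability and null boundary, that together have
probability $1$. Let $\mathcal S$ index the $G_l$ that lie in a cell. In each of
$\lceil(1+1/n)S\rceil$ slots, serve the first unserved index, if any, in the cell
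of $H[t]$. By the law of large numbers all are served with probability tending to
$1$.

The next lemma produces new available laws. Matching slots along roots of unity
is an idea from computation alignment \cite{nnw}, and exchanging one channel for
another through polynomial coefficients appears in \cite{shomorony}. What we need
is a power loss of only $n^{o(1)}$.

\begin{lemma}\label{lem:loop}
Let $R>1$, $c\ge1$ and the integer $\tau\ge1$ satisfy $\tau\le n^{O(1)}$ and
$R^\tau\le(\log n)^{O(1)}$. Let $H(z)$ be a random matrix polynomial of degree at
most $\tau$ that has the same available law $\mu$ at every point of $|z|=1$.
Suppose that, uniformly over $|w|=R$, the matrix $H(w)/c$ can be coupled to lie
within $O(n^{-8})$ of a matrix of law $\nu$, except with negligible probability.
Then $\nu$ is available.
\end{lemma}

\begin{IEEEproof}
Put $M=D\tau$ and $N=M+\tau$. Call the $N$th roots of unity the inner points, and
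call $R$ times the $M$th roots of unity the outer points.

Given $M$ inputs, transmitter $i$ forms the polynomial $x_i(z)$ of degree less
than $M$ that takes those values at the outer points. For each inner point $z$,
the vector $x(z)$ is sent through the channel $H(z)$. As $H(z)x(z)$ has degree
less than $N$, each receiver can interpolate its component and evaluate it at the
outer points $w$. This gives $M$ uses of the channels $H(w)$.

Each of the two maps consists of two discrete Fourier transforms and a scaling of
coefficients by powers of $R$. By Parseval's identity and $N\le2M$, their norms
are at most $\sqrt2$ and $\sqrt2R^N$. Here
\[
 R^N=(R^\tau)^{D+1}=e^{O(\sqrt{\log n}\log\log n)}=n^{o(1)}.
\]
We move the first factor $\sqrt2$ to the receivers, which also divide by $c$.

Now take IID copies of the polynomial, with a coupled partner of law $\nu$ for
each outer value. By the strong law we may fix a realisation in which the inner
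values form a request for $\mu$, the partners form a request for $\nu$, and the
coupling fails with negligible limiting frequency. By counting in small cells,
the first $S$ terms of two requests for $\nu$ can be matched to within $n^{-8}$,
apart from a fraction that vanishes as $S\to\infty$. Match the given request to
the partners in this way, and implement the inner values of the first
$\lceil S/M\rceil$ copies using the availability of $\mu$.

Discard unmatched terms, failed couplings, and every copy with an omitted inner
value. Since $N\le n^{O(1)}$, the fraction discarded is negligible. The time used
has grown by a factor $1+1/D$. The receivers' norms and the error $e$ have grown
by a factor $n^{o(1)}$, and the matching adds an error $O(n^{-8})\|x\|$.
\end{IEEEproof}

Put $\sigma=10\sqrt m$. A \emph{tilted block} is a matrix distributed as
$P+\sigma V$ or as its adjoint, where $P$ is an $m\times\ell$ Ginibre matrix and
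$V$ is an independent Haar isometry.

\begin{lemma}\label{lem:avail}
Let $m\ge n/2$ and $\ell\le m/16$. The $n\times n$ Ginibre law is available. It
remains so when some disjoint blocks are replaced by independent tilted blocks.
\end{lemma}

\begin{IEEEproof}
Gaussian entries are sometimes too small to be reached in one step, so we pass
through an intermediate law. Take $L=\lceil\log^2n\rceil$ independent centred
complex Gaussians of variance $1/L$. Let $v$ be the largest in modulus and $v'$
the sum of the others, and put
\[
 h(z)=v+v'z/(2L).
\]
The law of $(v,v')$ is unchanged if $v$ and $v'$ are rotated separately. So
$h(z)$ has a rotation invariant law depending only on $|z|$, and it is standard
Gaussian when $|z|=2L$. Also $|v'|\le L|v|$, and $L^{-1/2}\le|v|\le1$ fails with
probability at most $(1-1/e)^L+Le^{-L}$. Hence
\begin{equation}\label{eq:range}
 1/(2\sqrt L)\le|h(1)|\le3/2
\end{equation}
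except with negligible probability. Let $\nu_1$ be the law of a matrix of IID
copies of $h(1)$. We apply Lemma \ref{lem:loop} three times.

First, we go from the physical law to $\nu_1$. Take $R=\exp(n^{-11})$ and
$c=2\sqrt Lg_+$, and let $\varrho_{ji}$ be IID copies of $|h(1)|$. Put
\[
 H_{ji}(z)=g_{ji}e^{\ii\Theta_{ji}}z^{\tau_{ji}},\quad
 \tau_{ji}=\lfloor n^{11}\log(c\varrho_{ji}/g_{ji})\rfloor,
\]
with $\tau_{ji}=0$ instead if $\varrho_{ji}$ violates \eqref{eq:range}. Then
$\tau_{ji}\ge0$ and $R^{\tau_{ji}}=O(\sqrt L)$. On $|z|=1$ we have the physical
law. On $|w|=R$ the phases are IID uniform and independent of the $\varrho_{ji}$,
and when \eqref{eq:range} holds $|H_{ji}(w)|/c$ is within $2n^{-11}$ of
$\varrho_{ji}$.

Second, we go from $\nu_1$ to the Ginibre law, using IID copies of $h(z)$ as
entries, with $\tau=c=1$ and $R=2L$.

Third, we tilt the blocks, with $R=\exp(n^{-11})$ and $c=1$. The laws of $P$ and
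$P+\sigma V$ are invariant under unitary multiplication on either side. They are
thus the laws of $U\diag(\theta_l)O$ and $U\diag(\theta'_l)O$, where the Haar
isometry $U$, the Haar unitary $O$ and the singular values are independent.
Except with negligible probability, all $\theta_l/\sqrt m$ lie in $[\frac12,3]$
and all $\theta'_l/\sqrt m$ lie in $[7,13]$. In each block to be tilted, use an
independent copy of
\[
 U\diag(\theta_lz^{\tau_l})O,\quad
 \tau_l=\lfloor n^{11}\log(\theta'_l/\theta_l)\rfloor,
\]
or of its transpose, with all $\tau_l=0$ on the exceptional event. Keep the other
entries constant in $z$. Then $1\le R^{\tau_l}\le26$, and the phases of
$z^{\tau_l}$ are absorbed by $U$. So the block is Ginibre on $|z|=1$, and is
within $O(\sqrt n\,n^{-11})$ of a tilted block on $|w|=R$.
\end{IEEEproof}

\subsection{Completing the direct part}

We may assume that $\kappa>\frac12$. We may also assume that $k=o(n)$, since in
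Theorem \ref{thm:main} all but $n/\log n$ helpers can ignore their feedback. It
then suffices to give a repeater scheme of sum-rate
$(\kappa-\frac12-o(1))n\log n$.

\begin{IEEEproof}
Form disjoint groups $\cK_1,\dots,\cK_D$ of $\ell=\lfloor k/D\rfloor$ helpers,
and put
\[
 \gamma=\ell/(\sqrt m\log n)=n^{\kappa-1/2+o(1)}.
\]
For $p=1,\dots,D$ take independent copies $(G_p,G'_p,V_p,\Delta_p)$ from Lemma
\ref{lem:couple}. They all satisfy \eqref{eq:pair} with probability
$1-O(D/\log n)=1-o(1)$. Take further independent Ginibre matrices $Q_p$ of size
$\ell\times m$ and $P_p$ of size $m\times\ell$, and put
\[
 \hat Q_p=Q_p+\sigma V_p^*,\qquad\hat P_p=P_p+\sigma V_p.
\]

A \emph{frame} carries vectors $s_1,\dots,s_D\in\mathbb C^m$ of independent
Gaussian symbols of variance $\frac12$, one coordinate per source. It has $2D+2$
steps, which we first describe without noise.

In the listening steps the helpers are silent.
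\begin{itemize}
\item In step $\mathsf L_p$, $1\le p\le D$, the sources send $s_p$. The channel
from $\cJ$ to $\cJ$ is $G_p$. The channel from $\cJ$ to $\cK_q$ is $Q_q$ if
$q=p$, and $\hat Q_q$ otherwise.
\item In step $\mathsf L_0$ the sources send $\sum_ps_p$. The channel from $\cJ$
to $\cK_q$ is $\hat Q_q$ for every $q$.
\end{itemize}
Each helper subtracts its outputs in $\mathsf L_1,\dots,\mathsf L_D$ from its
output in $\mathsf L_0$. Group $q$ is left with
$(\hat Q_q-Q_q)s_q=\sigma V_q^*s_q$. Since $\Delta_q$ is diagonal, its members
can separately form the coordinates of
\[
 u_q=\sigma^{-2}\Delta_q(\sigma V_q^*s_q).
\]

In each forwarding step, every group $q$ sends $u_q$.
\begin{itemize}
\item In step $\mathsf F_p$, $1\le p\le D$, the sources send $s_p$ again. The
channel from $\cJ$ to $\cJ$ is $G'_p$. The channel from $\cK_q$ to $\cJ$ is $P_q$
if $q=p$, and $\hat P_q$ otherwise.
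\item In step $\mathsf F_0$ the sources are silent. The channel from $\cK_q$ to
$\cJ$ is $\hat P_q$ for every $q$.
\end{itemize}
The receivers in $\cJ$ subtract their outputs in $\mathsf F_0$ and $\mathsf L_p$
from those in $\mathsf F_p$. By \eqref{eq:pair} they obtain
\begin{equation}\label{eq:clean}
 (G'_p-G_p)s_p-\sigma V_pu_p=\gamma s_p .
\end{equation}

We now implement the frames. Fill all unspecified channel entries with fresh
standard Gaussians. Within any one step the blocks are independent, and each is
Ginibre or tilted. So each step's matrix has an available law, by Lemma
\ref{lem:avail}. By the strong law, we may fix an infinite sequence of frames that
gives a request for each of the $2D+2$ steps, and in which \eqref{eq:pair} holds
for all $p$ with limiting frequency $1-o(1)$.

Take the first $S$ frames and serve the $2D+2$ requests in turn, listening steps
first. Send nothing in a frame that violates \eqref{eq:pair} or is omitted from
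some request. This takes $(1+o(1))(2D+2)S$ slots and keeps $(1-o(1))S$ frames.

Each source spends expected energy at most $\frac32DS$, so it meets its power
constraint. A helper's whole map, from its outputs while listening to its inputs
while forwarding, has norm at most
$n^{o(1)}(D+1)\cdot7\sqrt m/\sigma^2=n^{-1/2+o(1)}$. While listening it receives
average power $O(n)$, whether the sources follow the scheme or send white
signals. It therefore sends power at most $n^{o(1)}$. We multiply all inputs in
the forwarding steps by a common factor $n^{-o(1)}$, which the receivers undo.
This gives a repeater scheme.

It remains to include the terms $e+\zeta$ of \eqref{eq:virtual}. Let $\xi_p$ be
their contribution to the combination formed by group $p$, and $\xi'_p$ their
direct contribution to \eqref{eq:clean}. The terms $\hat P_qu_q$ with $q\ne p$
cancel whatever the value of $u_q$, so \eqref{eq:clean} becomes
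\[
 \gamma s_p-\sigma^{-1}V_p\Delta_p\xi_p+\xi'_p .
\]
Here $\|\sigma^{-1}V_p\Delta_p\|\le1$. For each request, $\zeta$ has covariance
at most $n^{o(1)}I$, and $\EE\|e\|^2\le n^{-15+o(1)}S$. So the mean square error,
averaged over all sources and symbols, is at most $n^{o(1)}$ when all the
requests are served. For large $S$ that event has probability $1-o(1)$.

By the Gaussian bound on entropy and Jensen's inequality, the mutual informations
between the sources' symbols and their receivers' outputs, given the phases, sum
to at least
\[
 (1-o(1))\,mDS\log(\gamma^2n^{-o(1)}).
\]
Repeating the whole procedure gives each source a memoryless channel. Random
coding, with residual interference treated as noise, achieves these mutual
informations. Dividing by the number of slots gives the sum-rate
$(\kappa-\frac12-o(1))n\log n$.
\end{IEEEproof}

\section{Proof: converse part}

We first bound the total rate of two groups of users, then estimate the
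determinant in that bound, and finally average over the groups. All entropies are
conditional on the whole sequence of phases, and $(r_i)$ is an achievable rate
vector with sum $r_\Sigma$.

\subsection{Bottleneck groups}

Write $\Phi(M)=\log\det(I+MM^*)=\Phi(M^*)$. Deleting rows or columns does not
increase $\Phi$, and for $b\ge1$
\begin{gather}
 \Phi(M)\le\|M\|_F^2,\qquad\Phi(M_1M_2)\le\Phi(M_1)+\Phi(M_2),\label{eq:phi1}\\
 \Phi(M)\le\operatorname{rank}(M)\log b+\Phi(M/\sqrt b).\label{eq:phi2}
\end{gather}
Only the product rule needs comment. With $C=I+M_2M_2^*$, we have
\[
 e^{\Phi(M_1M_2)}\le\det(I+C^{1/2}M_1^*M_1C^{1/2}),
\]
and replacing $I$ by the larger matrix $C$ gives the rule.

\begin{lemma}\label{lem:group}
Let $\cA$ and $\cB$ be disjoint sets of $b$ users, and let
$\cU=\cA\cup\cB\cup\cK$. Then $\sum_{i\in\cA\cup\cB}r_i$ is at most
\[
 \EE\big[\Phi(H_{\cB\cU})+\Phi(H_{\cU\cA})-\log|\det H_{\cB\cA}|^2\big]+|\cU|.
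\]
\end{lemma}

\begin{IEEEproof}
Put $\cC=(\cA\cup\cB)^c$ and $\cF=\cU\setminus\cB$. The messages and the past of
$Y_\cU$ determine all inputs, so $h(Y_\cU\mid W)=h(Z_\cU)$. By Fano's inequality,
\begin{align*}
 &T\sum_{i\in\cA\cup\cB}r_i-o(T)\\
 &\quad\le I(W_\cB;Y_\cB\mid W_\cC)+I(W_\cA;Y_\cU\mid W_{\cA^c})\\
 &\quad=h(Y_\cB\mid W_\cC)+h(Y_\cF\mid Y_\cB,W_{\cA^c})-h(Z_\cU).
\end{align*}

Given $W_\cC$, the inputs outside $\cU$ are known. Let $\Sigma_t$ be the
covariance of $X_\cU[t]$ given the phases. By \eqref{eq:phi1} and the power
constraint,
\begin{align*}
 h(Y_\cB\mid W_\cC)-h(Z_\cB)
 &\le\sum_t\EE\,\Phi(H_{\cB\cU}[t]\Sigma_t^{1/2})\\
 &\le T\,\EE\,\Phi(H_{\cB\cU})+T|\cU|.
\end{align*}

Given $W_{\cA^c}$ and the past of $Y_\cU$, the current inputs outside $\cA$ are
known. Put $M=H_{\cF\cA}H_{\cB\cA}^{-1}$, which exists almost surely. In each
slot, $Y_\cF-MY_\cB$ equals $Z_\cF-MZ_\cB$ plus a known vector. By the chain
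rule,
\[
 h(Y_\cF\mid Y_\cB,W_{\cA^c})-h(Z_\cF)\le T\,\EE\,\Phi(M).
\]
Finally,
$\Phi(M)=\log\det(H_{\cU\cA}^*H_{\cU\cA})-\log|\det H_{\cB\cA}|^2$, and the first
term is at most $\Phi(H_{\cU\cA})$.
\end{IEEEproof}

\subsection{Two technical lemmas}

\begin{lemma}\label{lem:det}
If $|\cA|=|\cB|=b$, then
$\EE\log|\det H_{\cB\cA}|^2\ge b\log b-O(b)$.
\end{lemma}

\begin{IEEEproof}
Ullrich \cite{ullrich} proved that there is an absolute constant $C$ such that,
for IID uniform phases and all complex $c_i$,
\[
 \EE\log\Big|\sum_ic_ie^{\ii\Theta_i}\Big|^2\ge\log\sum_i|c_i|^2-C .
\]
A positive semidefinite Hermitian form $\Psi$ in the $e^{\ii\Theta_i}$ is a sum
of such squares. So concavity of the logarithm gives
$\EE\log\Psi\ge\log\EE\Psi-C$.

Let $\Psi_j$ be the expectation of $|\det H_{\cB\cA}|^2$ given the first $j$
rows. Given the first $j-1$ rows, $\Psi_j$ is such a form in the phases of row
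$j$, with mean $\Psi_{j-1}$. Hence $\EE\log\Psi_b\ge\log\Psi_0-Cb$. The $b!$
terms of the determinant are orthogonal, so $\Psi_0\ge b!\,g_-^{2b}$.
\end{IEEEproof}

\begin{lemma}\label{lem:cont}
Let $u,u'$ be vector functions of $X$, let $Z$ be independent standard noise, and
let $0<\delta<1$. Then
\[
 I(X;u'+Z)\le I(X;u+Z)+\delta^{-1}\EE\|u'-(1-\delta)u\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Given $X$, the vector $u'+Z$ is distributed as the sum of the independent
observations $(1-\delta)(u+Z_1)$ and $u'-(1-\delta)u+\sqrt{2\delta-\delta^2}Z_2$.
Its information about $X$ is at most the sum of theirs. That of the second is at
most its signal energy divided by $2\delta-\delta^2\ge\delta$.
\end{IEEEproof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:rep}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $b=\lceil k/4\rceil$, so that $|\cU|\le6b$. By \eqref{eq:phi1} and
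\eqref{eq:phi2}, each $\Phi$ in Lemma \ref{lem:group} is at most
$b\log b+g_+^2|\cU|$. With Lemma \ref{lem:det} this gives
$\sum_{\cA\cup\cB}r_i\le b\log b+O(b)$. Averaged over all choices of $\cA$ and
$\cB$, the left side is $2br_\Sigma/n$. Hence
$r_\Sigma/n\le\frac12\log k+O(1)$.
\end{IEEEproof}

For Theorem \ref{thm:rep} we eliminate the repeaters. Stack the $T$ slots, so
that $X_i\in\mathbb C^T$ and $H_{ji}$ is a diagonal matrix. Solving the helpers'
linear recursion writes $X_\cK$ as $\sum_{i\in\cJ}F_iX_i$ plus a linear function
of $Z_\cK$. Each $F_i$ is a strictly causal $kT\times T$ matrix determined by the
phases. If we reveal $Z_\cK$ to the receivers, we are left with a network without
feedback,
\begin{equation}\label{eq:eff}
 Y_j=\sum_{i\in\cJ}\tilde H_{ji}X_i+Z_j,\qquad
 \tilde H_{ji}=H_{ji}+H_{j\cK}F_i .
\end{equation}
The $X_i$ are independent given the phases. We may centre them, which changes no
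mutual information and increases no power. The two power constraints on the
repeaters then give
\begin{equation}\label{eq:power}
 \sum_{i\in\cJ}\EE\|F_iX_i\|^2\le kT,\qquad
 \sum_{i\in\cJ}\EE\|F_i\|_F^2\le kT .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rep}(i)]
Put $\epsilon_i=g_+^2k\,\EE\|F_iX_i\|^2/T$. As $\|H_{j\cK}\|^2\le g_+^2k$, we
have
\[
 \EE\|(\tilde H_{ji}-H_{ji})X_i\|^2\le\epsilon_iT,\qquad
 \sum_i\epsilon_i\le g_+^2k^2 .
\]
Fix $0<\delta<1$. Divide the product of the two supports into finitely many small
cells, and pair off sources within cells. By uniform continuity, all but
$O_\delta(1)$ sources then lie in pairs $(i,j)$ for which $g_{ii}$, $g_{jj}$ and
$g_{ji}$ differ by at most $\delta$.

For such a pair put $Y'=\tilde H_{jj}X_j+\tilde H_{ji}X_i+Z$. By Fano's
inequality, $T(r_i+r_j)-o(T)$ is at most
$I(X_j;Y')+I(X_i;\tilde H_{ii}X_i+Z)$, which equals
\begin{multline*}
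 I(X_i,X_j;Y')\\
 +\big[I(X_i;\tilde H_{ii}X_i+Z)-I(X_i;\tilde H_{ji}X_i+Z)\big].
\end{multline*}
Using $\sqrt\epsilon\le\delta+\epsilon/\delta$, the first term is at most
\begin{multline*}
 T\log\big(1+(g_{jj}+\sqrt{\epsilon_j})^2+(g_{ji}+\sqrt{\epsilon_i})^2\big)\\
 \le T\big(E_i+E_j+O(\delta+(\epsilon_i+\epsilon_j)/\delta)\big).
\end{multline*}
For the bracket, apply Lemma \ref{lem:cont} with $u'=\tilde H_{ii}X_i$, and with
$u$ equal to $\tilde H_{ji}X_i$ rotated in each slot by the angle
$\Theta_{ii}-\Theta_{ji}$. Then
$\EE\|u'-(1-\delta)u\|^2=T\,O(\delta^2+\epsilon_i)$, so the bracket is at most
$T\,O(\delta+\epsilon_i/\delta)$.

An unpaired source has rate $O(1+\epsilon_i)$. Summing over all sources,
\[
 r_\Sigma\le\sum_{i\in\cJ}E_i+O(n\delta+k^2/\delta)+O_\delta(1).
\]
Since $k^2=o(n)$ and $\delta$ is arbitrary, the law of large numbers completes
the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rep}(ii)]
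Take $b=\lceil k^2/m\rceil$, which is $o(m)$. Let $\cA,\cB$ be disjoint sets of
$b$ sources, and let $\cU=\cA\cup\cB$. Apply the proof of Lemma \ref{lem:group}
to \eqref{eq:eff}, with no helpers and with the whole block as one channel use.
It bounds $T\sum_\cU r_i-o(T)$ by
\[
 \EE\big[\Phi(\tilde H_{\cB\cU})+\Phi(\tilde H_{\cU\cA})
 -\log|\det\tilde H_{\cB\cA}|^2\big]+2bT .
\]
By strict causality, $\tilde H_{\cB\cA}$ is block triangular in time, with
diagonal blocks $H_{\cB\cA}[t]$. So Lemma \ref{lem:det} gives
$\EE\log|\det\tilde H_{\cB\cA}|^2\ge T(b\log b-O(b))$.

By \eqref{eq:phi2}, each of the two $\Phi$ terms is at most
$bT\log b+\Phi(\tilde H_{\cU\cU}/\sqrt b)$. With $F_\cU=(F_i)_{i\in\cU}$,
\[
 \frac{\tilde H_{\cU\cU}}{\sqrt b}
 =\begin{bmatrix}\dfrac{H_{\cU\cU}}{\sqrt b}&\dfrac{H_{\cU\cK}}{\sqrt k}\end{bmatrix}
  \begin{bmatrix}I\\ \sqrt{k/b}\,F_\cU\end{bmatrix}.
\]
So \eqref{eq:phi1} gives
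\[
 \Phi(\tilde H_{\cU\cU}/\sqrt b)\le(6g_+^2+2)bT+(k/b)\|F_\cU\|_F^2 .
\]
Now average over $\cA$ and $\cB$. By \eqref{eq:power} the last term has mean at
most $2k^2T/m\le2bT$. We obtain $2br_\Sigma/m\le b\log b+O(b)$, that is,
\[
 r_\Sigma/m\le\tfrac12\log\lceil k^2/m\rceil+O(1)
 =\big(\kappa-\tfrac12+o(1)\big)\log n .
\]
This matches the lower bound of Section III.
\end{IEEEproof}

\section{Conclusion}

In a bounded IID network, feedback to $n^{1/2+\epsilon}$ users raises the
per-user capacity from a constant to order $\log n$. Feedback to $n^{1-o(1)}$
users is, to first order, as good as feedback to all. For repeater schemes the
exponent $\frac12$ cannot be lowered.

The order of growth does not depend on bounded gains. Suppose, as in Theorem
\ref{thm:ajp}, that $\PP(\|\mathbf T-\mathbf R\|\le\rho)=O(\rho^\beta)$ and
$a(\rho)=O(\rho^{-\alpha})$ with $\alpha,\beta>0$. Suppose also that $a$ is
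continuous and positive on $(0,\infty)$, and that $\kappa>\frac12$. Then
$\Csum(k)=\Theta(n\log n)$ with probability tending to $1$. For the lower bound,
choose disjoint closed balls of positive $\PP_T$ and $\PP_R$ measure
respectively. A constant fraction of the users, and of the helpers, have their
transmitter in the first and their receiver in the second, and Theorem
\ref{thm:main} applies to them. For the upper bound, with high probability every
transmitter--receiver distance exceeds $n^{-3/\beta}$. Each receiver then hears
power $n^{O(1)}$, so each rate is $O(\log n)$.

We have not closed the gap between the constants $\kappa-\frac12$ and
$\frac\kappa2$ for unrestricted helpers when $\kappa<1$. In particular, we do not
know whether $o(\sqrt n)$ nonlinear helpers can change the limit in Theorem
\ref{thm:ajp}.

Like ergodic alignment itself, our scheme needs exact channel knowledge and very
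long delays, and its $n^{o(1)}$ power loss is large for networks of realistic
size. It would be interesting to know how much of the gain survives a delay
constraint.

\end{document}
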